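# Prospective Learning: How Often Must One Retrain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prospective learner takes time as an input, so that a model trained today can serve a changing future. One motivation is to avoid endless retraining. This paper asks how much retraining is needed when the tasks follow an unknown stationary ergodic process. The answer is

$$(2+o(1))\,\frac{\ln T}{\ln\ln T}\quad\text{retrainings by time }T.$$

We construct a learner that stays within this budget on every data sequence and attains the limiting prospective Bayes risk on every such process, with no mixing assumption. The constant 2 is exact. With a smaller constant, every learner fails to beat chance on some process whose limiting prospective Bayes risk is zero. We also characterize the sparse fixed retraining calendars that suffice: the ratio of consecutive retraining times must tend to one. In particular, retraining whenever the data doubles is not enough.

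## 1 Introduction

Deployed models go stale. De Silva et al. [1] address this with prospective learning, in which the learner outputs one predictor for each future time and is charged its long-run average loss. They prove that prospective empirical risk minimization (ERM) approaches the prospective Bayes risk on a finite family of processes, under consistency and concentration conditions. Among their motivations is sparing the designer from retraining forever.

A designer rarely knows a finite family containing the true process. Even a single cycle of unknown real frequency causes trouble, because any error in the frequency eventually puts the model out of phase. Some retraining is unavoidable, and we would like to know how much.

**Why should there be a definite answer?** Ergodic averages can converge arbitrarily slowly, so one might expect no quantitative law to hold for all ergodic processes. But the lifetime of a model depends on the errors in its frequencies. After normalization, these errors are always square-summable over dyadic sample sizes. This constraint determines the retraining budget, including its leading constant.

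### Contributions

- Section 2 defines prospective learning with retraining, and Section 3 relates it to earlier work.
- Section 4 identifies the limiting prospective Bayes risk as the Bayes risk given the Kronecker factor (Theorem 1).
- Section 5 attains this risk with $(2+o(1))\ln T/\ln\ln T$ retrainings (Theorem 2).
- Section 6 proves the matching lower bound (Theorem 3) and treats fixed calendars (Theorem 4).

All proofs are in Appendix A.

## 2 A definition of prospective learning with retraining

**Data.** Observations are $Z_t=(X_t,Y_t)$, with inputs in a standard Borel space $\mathcal X$ and labels in a finite set $\mathcal Y$. There is a hidden sequence of tasks $S_t\in\mathbb N$, and task $k$ has a data distribution $\mu_k$. Given $S$, the $Z_t$ are independent with $Z_t\sim\mu_{S_t}$.

We call $Z$ an *ergodic task process* if the law of $S$ is absolutely continuous with respect to a stationary ergodic law. Taking $S=Z$ shows that every stationary ergodic process on a countable alphabet qualifies. The learner knows neither the law of $S$ nor the $\mu_k$.

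**Hypotheses, loss and risk.** As in [1], a hypothesis is a sequence $h=(h_1,h_2,\dots)$ of measurable predictors $h_s:\mathcal X\to\mathcal Y$. For a loss $\ell:\mathcal Y^2\to[0,1]$, put

$$L_n(h)=\frac1n\sum_{s=1}^n\ell(h_s(X_s),Y_s),\qquad \bar\ell(h)=\limsup_{n\to\infty}L_n(h).$$

The prospective Bayes risk $R_t^*$ is the essential infimum of $\mathbb E[\bar\ell(h)\mid Z_{\le t}]$ over hypotheses $h$ chosen measurably from $Z_{\le t}$. This choice may use the true law.

**Learner.** A learner chooses stopping times $0=t_0<t_1<\cdots$, which may be infinite from some point on. At $t_k$ it selects a hypothesis $h^{(k)}$. Both choices may use all data seen so far and private randomness. The deployed hypothesis and the number of retrainings are

$$\hat h_s=h^{(k)}_s\quad(t_k<s\le t_{k+1}),\qquad N(T)=\#\{k\ge1:t_k\le T\}.$$

An infinite deterministic sequence of retraining times is called a *calendar*.

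**Base predictors.** Fix predictors $g_1,g_2,\dots$ whose risks have infimum equal to the ordinary Bayes risk under every distribution on $\mathcal X\times\mathcal Y$. For example, take all predictors whose level sets lie in a countable algebra generating the Borel sets.

Our constructions let $h_s$ be a probability distribution over the $g_i$, charged its mean loss. Sampling from it with independent uniform variables, drawn in advance, gives an ordinary hypothesis. By Hoeffding's inequality conditional on the data, this changes the average deployed loss by $o(1)$ almost surely.

### 2.1 Illustrative scenarios

**Scenario 1 (Periodic or Markov tasks).** A periodic task sequence is a stationary ergodic sequence conditioned on its initial state. So is a finite Markov chain started at a recurrent state, including one whose state contains a periodic clock. Both give ergodic task processes.

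**Scenario 2 (An unknown frequency).** Let $\operatorname{sq}$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Let $Y_s=\operatorname{sq}(\phi+\theta s)$, with $\phi$ uniform and $\theta$ irrational. The Bayes learner knows $\theta$ and only has to estimate $\phi$. Our learner must estimate both.

**Scenario 3 (A wandering phase).** Let $Y_s=\operatorname{sq}(\phi+\theta s+\psi_s)$, where $\psi$ is stationary and fluctuates on many time scales. Slow fluctuations imitate a change in $\theta$. Our lower bound uses processes of this form.

## 3 How is this related to earlier work?

**Prospective learning.** The guarantees of [1] concern a hypothesis that is trained once and used forever. Later work studies time embeddings, streaming updates and control [2, 3]. We know of no earlier bound on the number of retrainings needed to attain the prospective Bayes risk.

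**Universal prediction.** A learner that updates at every step can attain the best one-step average loss on all finite-alphabet stationary ergodic processes [4]. That benchmark is stronger than ours, but the learner uses $T$ updates. The diagonal argument for Theorem 4(b) follows the method of Bailey and Ryabko; see [5].

**Learning with few updates.** For IID losses and a best fixed action, $O(\log\log T)$ switches suffice for near-optimal regret [6]. For adversarial losses on a given calendar, Qiao and Wu [7] show that regret is governed by the Euclidean norm of the batch lengths. Theorem 4(a) uses a standard bound of this type. Theorem 4(b) shows that the resulting condition remains necessary for stationary ergodic data. Retraining when the observed error rises is an established practice [8].

**Spectral theory.** Theorem 1 rests on the Koopman–von Neumann decomposition. Its zero-risk case is close to the equivalence of discrete spectrum and measure-theoretic mean equicontinuity [9, 10]. Hannan [11] proved that the periodogram estimates a frequency in purely nondeterministic ergodic noise with error $o(1/n)$. We need a square-summable refinement for arbitrary ergodic noise. We obtain it from the method of the uniform Wiener–Wintner theorem [12] and a spectral square-function estimate of the kind in [13].

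## 4 The limiting prospective Bayes risk

Let $\bar{\mathbb P}$ be the two-sided stationary law of $(S,Z)$. It is ergodic, because $Z$ can be generated from $S$ and an independent IID sequence. Its *Kronecker factor* $\mathcal K$ is the $\sigma$-algebra generated by the eigenfunctions of the shift. Informally, it records the phases of all persistent cycles. Define

$$q^k=\bar{\mathbb P}(S_0=k\mid\mathcal K),\qquad \Phi=\inf_g\sum_k q^k\,\mathbb E_{\mu_k}\ell(g(X),Y),\qquad R_\infty=\bar{\mathbb E}\,\Phi .$$

**Theorem 1 (The Kronecker factor determines the limiting risk).** For every ergodic task process, almost surely $R_t^*\ge R_\infty$ for all $t$, and $R_t^*\to R_\infty$.

For weakly mixing tasks, $\mathcal K$ is trivial and $R_\infty$ is the ordinary Bayes risk of the stationary marginal. This is the situation described in Scenario 3 of [1]. Stationarity alone does not force it: our Scenario 2 is stationary and has $R_\infty=0$ under the zero-one loss.

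**Definition (Universal learner).** A learner is *universal* if $\bar\ell(\hat h)\le R_\infty$ almost surely for every ergodic task process.

## 5 Prospective ERM with alarms

Write $e(x)=\exp(2\pi\mathrm i x)$, and let $\|x\|$ be the distance from $x$ to the nearest integer.

**Candidates.** Fix $a,b\in\mathbb N$ and a training time $t\ge4$. Let $n=2^j\le t<2^{j+1}$. For $i\le a$, put

$$F^i_s=\ell(g_i(X_s),Y_s),\qquad D^i_n(\alpha)=\frac1n\sum_{s=1}^nF^i_s\,e(-s\alpha).$$

Choose a set $A^i\subset\mathbb R/\mathbb Z$ of *peaks* greedily. At each step, maximize $|D^i_n|$ over the points at distance at least $n^{-1/2}$ from the peaks already chosen. Add a maximizer if the maximum is at least $1/b$. Stop otherwise, or when no points remain. Define the scores

$$v^i_s=\operatorname{Re}\sum_{\alpha\in A^i}D^i_n(\alpha)\,e(s\alpha).$$

At time $s$, the candidate $h^{a,b,t}$ gives $g_i$ weight proportional to $\exp(-av^i_s)$, for $i\le a$.

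**The learner.** The learner keeps a level $m$ and a counter $B$. To *train* at time $t$ means to deploy a minimizer of $L_t$ among the candidates $h^{a,b,t}$ with $a,b\le m+1$. The learner starts with $g_1$ and follows two rules.

1. At each checkpoint $d_p=2^{2^p}$, $p\ge1$, set $m=p$ and $B=0$, and train.
2. At any other time $s>d_1$, let $h$ be the current hypothesis and $t$ its training time. Raise an *alarm* if $L_s(h)>L_t(h)+2^{-m}$. On an alarm:
   - add $(t/s)^2$ to $B$;
   - if now $B>1/4$, lower $m$ by one and reset $B=0$;
   - train.

No alarm can occur at level 0.

**Theorem 2 (A universal learner that rarely retrains).** This learner is universal. Uniformly over all data sequences,

$$N(T)\le(2+o(1))\frac{\ln T}{\ln\ln T}.$$

**Remark (Where does the constant come from?).** The ratios $t_k/t_{k+1}$ up to time $T$ have product at least $1/T$. The counter keeps the sum of their squares at $O((\ln\ln T)^2)$. The inequality of arithmetic and geometric means then gives $N\ln N\lesssim2\ln T$. The main work is to show that enforcing this constraint costs no accuracy in the limit.

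**Remark (What must be computed between retrainings?).** Only the running loss of the deployed hypothesis is needed. No other model is fitted or evaluated.

## 6 Can one retrain less, or on a calendar?

The lower bounds use the *binary setting*: there are no inputs, $\mathcal Y=\{-1,1\}$, and $\ell$ is the zero-one loss.

**Theorem 3 (The constant 2 is necessary even to beat chance).** For every learner in the binary setting, there is a stationary ergodic process with $R_\infty=0$ on which, almost surely,

$$\bar\ell(\hat h)\ge\frac12\qquad\text{or}\qquad\liminf_{T\to\infty}\frac{N(T)\ln\ln T}{\ln T}\ge2 .$$

The learner may use all past data and unlimited computation to decide when to retrain. So beating chance whenever perfect prospection is possible requires the same budget, to first order, as being optimal everywhere.

**Theorem 4 (Fixed calendars).** Fix a calendar $(t_k)$.

(a) If $t_{k+1}/t_k\to1$, some learner with this calendar is universal.

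(b) Suppose $\limsup t_{k+1}/t_k>1$ and $N(T)=o(T)$. In the binary setting, every learner with this calendar has $\bar\ell(\hat h)>R_\infty$ with positive probability on some stationary ergodic process.

A universal calendar therefore needs $N(T)/\ln T\to\infty$. Monitoring the loss saves a factor that grows faster than $\ln\ln T$.

## 7 Discussion

Taking time as an input does not eliminate retraining for unknown ergodic tasks. It does make a sublogarithmic number of retrainings sufficient, and Theorems 2 and 3 determine that number to first order. Our accuracy guarantee is almost sure for each process. It does not provide the uniform sample complexity required by strong learnability in [1]. Time-dependent losses, and processes that respond to the learner's predictions, are not covered.

## References

[1] A. De Silva, R. Ramesh, R. Yang, S. Yu, J. T. Vogelstein, P. Chaudhari. Prospective learning: Learning for a dynamic future. NeurIPS, 2024.

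[2] Y. Bai, C. Shuai, A. De Silva, S. Yu, P. Chaudhari, J. T. Vogelstein. Prospective learning in retrospect. arXiv:2507.07965.

[3] Y. Bai, A. Acharyya, A. De Silva, Z. Shen, J. Hassett, J. T. Vogelstein. Optimal control of the future via prospective learning with control. arXiv:2511.08717.

[4] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. IEEE Trans. Inform. Theory, 1994.

[5] L. Györfi, G. Morvai, S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. IEEE Trans. Inform. Theory, 1998.

[6] N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.

[7] M. Qiao, K. Wu. Adversarially batched online learning. arXiv:2611.17500.

[8] J. Gama, P. Medas, G. Castillo, P. Rodrigues. Learning with drift detection. SBIA, 2004.

[9] F. García-Ramos. Weak forms of topological and measure-theoretical equicontinuity: Relationships with discrete spectrum and sequence entropy. Ergodic Theory Dynam. Systems, 2017.

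[10] W. Huang, J. Li, J.-P. Thouvenot, L. Xu, X. Ye. Bounded complexity, mean equicontinuity and discrete spectrum. arXiv:1806.02980.

[11] E. J. Hannan. The estimation of frequency. J. Appl. Probab., 1973.

[12] J. Bourgain. Double recurrence and almost sure convergence. J. Reine Angew. Math., 1990.

[13] R. L. Jones, I. V. Ostrovskii, J. M. Rosenblatt. Square functions in ergodic theory. Ergodic Theory Dynam. Systems, 1996.

## A Proofs

### A.1 Estimating frequencies in arbitrary ergodic noise

We work under $\bar{\mathbb P}$. Almost sure statements pass to the actual law by absolute continuity.

For a bounded random variable $f$, let $f_s$ be its shift by $s$. Let $\nu_f$ be its spectral measure, so that $\bar{\mathbb E}f_s\overline{f_0}=\int e(s\alpha)\,d\nu_f(\alpha)$. Let $c_\theta$ be its projection onto the eigenspace of the shift with eigenvalue $e(\theta)$. We use these standard facts.

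- The modulus $|c_\theta|$ is constant, and $|c_\theta|^2=\nu_f(\{\theta\})$.
- We have $\bar{\mathbb E}[f\mid\mathcal K]=\sum_\theta c_\theta$, an orthogonal sum in $L^2$.
- For each $\theta$, $\frac1n\sum_{s\le n}f_se(-s\theta)\to c_\theta$ almost surely.
- By Wiener's lemma and Cauchy–Schwarz,

$$\limsup_{H\to\infty}\frac1{H^2}\sum_{k,k'\le H}\big|\bar{\mathbb E}f_k\overline{f_{k'}}\big|\le\Big(\sum_\theta|c_\theta|^4\Big)^{1/2}.\tag{1}$$

Put $D_n(\alpha)=\frac1n\sum_{s\le n}f_se(-s\alpha)$. Averaging this sum over $H$ consecutive shifts and applying Cauchy–Schwarz gives

$$\sup_\alpha|D_n(\alpha)|^2\le\frac1{H^2}\sum_{k,k'\le H}\Big|\frac1n\sum_{s\le n}f_{s+k}\overline{f_{s+k'}}\Big|+O(H/n).$$

Birkhoff's theorem and (1) therefore give, almost surely,

$$\limsup_n\sup_\alpha|D_n(\alpha)|\le\Big(\sum_\theta|c_\theta|^4\Big)^{1/4}.\tag{2}$$

Given $b$, call a set $\Lambda$ *admissible for $f$* if

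$$\{\theta:|c_\theta|>1/b\}\subseteq\Lambda\subseteq\Theta:=\{\theta:|c_\theta|\ge1/b\}.$$

The set $\Theta$ is finite and nonrandom.

**Lemma 1 (Frequency errors are square-summable).** Let $|f|\le1$ and fix $b$. Almost surely there are sequences $\delta_j\to0$ and $\varepsilon_j$, with $\sum_j\varepsilon_j^2<\infty$, such that the following holds for all large $n=2^j$. The peaks of $D_n$ are in bijection $\hat\theta\leftrightarrow\theta$ with an admissible set, and

$$|D_n(\hat\theta)-c_\theta|\le\delta_j,\qquad\|\hat\theta-\theta\|\le\varepsilon_j/n.$$

*Proof.* **Locating the peaks.** Choose a finite $\Gamma\supseteq\Theta$ with $\sum_{\theta\notin\Gamma}|c_\theta|^4<(2b)^{-4}$. Apply (2) to the bounded function $f-\sum_{\theta\in\Gamma}c_\theta$, and use $|\sum_{s\le n}e(s\beta)|\le1/(2\|\beta\|)$. For large $n$ and all $\alpha$,

$$|D_n(\alpha)|\le\frac1{2b}+\sum_{\theta\in\Gamma}\frac1{2n\|\alpha-\theta\|}.$$

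Set $M=b|\Gamma|+1$. Every point with $|D_n|\ge1/b$ then lies in a window $[\theta-M/n,\theta+M/n]$ with $\theta\in\Gamma$.

For large $n$, these windows have diameters below $n^{-1/2}$ and mutual distances above $n^{-1/2}$. The greedy rule thus picks one maximizer from each window whose maximum is at least $1/b$, and nothing else.

**The shape of a peak.** Fix $\theta\in\Gamma$. Put $x_s=(s-\frac{n+1}2)/n$ and

$$G_n(u)=\frac1n\sum_{s\le n}f_s\,e(-s\theta)\,e(-ux_s)=e\Big(\frac{u(n+1)}{2n}\Big)D_n\Big(\theta+\frac un\Big).$$

For continuous $w$, approximation by step functions shows that

$$\frac1n\sum_{s\le n}w(x_s)f_se(-s\theta)\to c_\theta\int_{-1/2}^{1/2}w,$$

uniformly over compact sets of such $w$. Hence $G_n(u)\to c_\theta\frac{\sin\pi u}{\pi u}$ uniformly on $[-M,M]$, together with its first two derivatives.

The maximum on the window therefore tends to $|c_\theta|$, so the selected windows eventually form an admissible set. For $\theta\in\Theta$, any maximizers $u_n$ tend to 0, and $D_n(\theta+u_n/n)\to c_\theta$.

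**The size of the error.** Fix $\theta\in\Theta$ and let $P_n=|G_n|^2$. For large $n$ we have $P_n'(u_n)=0$. The uniform limit of $P_n''$ equals $-\frac23\pi^2|c_\theta|^2$ at 0, so eventually $|P_n''|\ge b^{-2}$ between 0 and $u_n$. The mean value theorem gives

$$|u_n|\le b^2|P_n'(0)|\le4\pi b^2|W_n|,\qquad W_n=\frac1n\sum_{s\le n}x_sf_s\,e(-s\theta).$$

Let $k_n(\beta)=\frac1n\sum_{s\le n}x_se(s\beta)$. Since $\sum_sx_s=0$, we have $|k_n(\beta)|\le\pi n\|\beta\|$. Summation by parts gives $|k_n(\beta)|\le1/(n\|\beta\|)$. Thus $\sum_j|k_{2^j}(\beta)|^2$ is bounded uniformly in $\beta$, and

$$\bar{\mathbb E}\sum_j|W_{2^j}|^2=\int\sum_j|k_{2^j}(\alpha-\theta)|^2\,d\nu_f(\alpha)<\infty.$$

So $(W_{2^j})$ is square-summable almost surely. Taking maxima over the finite set $\Theta$ finishes the proof. ∎

### A.2 The lifetime of a candidate

Fix $a,b$, and let $c^i_\theta$ be the projections of $F^i_0$. Call $\Lambda=(\Lambda_1,\dots,\Lambda_a)$ admissible if each $\Lambda_i$ is admissible for $F^i_0$. There are finitely many such tuples. Define $h^\Lambda$ like a candidate, but with scores $\operatorname{Re}\sum_{\theta\in\Lambda_i}c^i_\theta e(s\theta)$.

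For $v\in\mathbb R^a$, let $\omega(v)$ be the probability vector proportional to $(\exp(-av^i))_{i\le a}$. It satisfies the standard bounds

$$\langle\omega(v),v\rangle\le\min_iv^i+\frac{\ln a}a,\qquad\|\omega(v)-\omega(v')\|_1\le2a\|v-v'\|_\infty.\tag{3}$$

**Lemma 2.**

(i) Almost surely $L_n(h^\Lambda)$ converges to a constant $r(\Lambda)$. If $r_{a,b}$ is its maximum over admissible $\Lambda$, then $\inf_{a,b}r_{a,b}\le R_\infty$.

(ii) Fix $a,b$. Almost surely there are $\delta_j\to0$ and square-summable $\varepsilon_j$ with the following property. For all large $j$ and $2^j\le t<2^{j+1}$, some admissible $\Lambda$ satisfies

$$|L_s(h^{a,b,t})-r(\Lambda)|\le\delta_j+\varepsilon_j\frac st\qquad\text{for all }s\ge t.\tag{4}$$

*Proof.* (i) The losses of $h^\Lambda$ are the shifts of one bounded random variable, and its score vector $v_0$ is $\mathcal K$-measurable. Put $\bar F^i=\bar{\mathbb E}[F^i_0\mid\mathcal K]$. Birkhoff's theorem and (3) give

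$$r(\Lambda)=\bar{\mathbb E}\langle\omega(v_0),\bar F\rangle\le\bar{\mathbb E}\min_{i\le a}\bar F^i+\frac{\ln a}a+2\sum_{i\le a}\Big(\sum_{\theta:\,|c^i_\theta|\le1/b}|c^i_\theta|^2\Big)^{1/2}.$$

Letting $b\to\infty$ and then $a\to\infty$ yields $\inf r_{a,b}\le\bar{\mathbb E}\inf_i\bar F^i$.

The shifts of $F^i_0-\bar{\mathbb E}[F^i_0\mid S_0]$ are orthogonal, so its spectral measure has no atoms. Consequently $\bar F^i=\sum_kq^k\,\mathbb E_{\mu_k}\ell(g_i(X),Y)$. By the choice of the $g_i$, we get $\inf_i\bar F^i=\Phi$.

(ii) Apply Lemma 1 to $F^1_0,\dots,F^a_0$ to obtain $\Lambda$. At times up to $s$, corresponding terms in the scores of $h^{a,b,t}$ and $h^\Lambda$ differ by at most

$$|D^i_n(\hat\theta)-c^i_\theta|+2\pi s\|\hat\theta-\theta\|.$$

The number of terms is bounded independently of $j$, and $s/n\le2s/t$. Use the Lipschitz bound in (3), and absorb the constants into $\delta_j$ and $\varepsilon_j$. Finally, add to $\delta_j$ the quantity $\max_\Lambda\sup_{s\ge2^j}|L_s(h^\Lambda)-r(\Lambda)|$, which tends to zero by (i). ∎

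### A.3 Proof of Theorem 1

**Lower bound.** First let $h$ be deterministic, and put $\rho_s^k=\mathbb E_{\mu_k}\ell(h_s(X),Y)\in[0,1]$. By conditional independence,

$$L_n(h)-\frac1n\sum_{s\le n}\sum_k\rho^k_s\mathbf 1\{S_s=k\}\to0\quad\text{in }L^2(\bar{\mathbb P}).$$

The variable $w^k=\mathbf 1\{S_0=k\}-q^k$ is orthogonal to all eigenfunctions. By (1), $\frac1n\sum_{s\le n}\rho^k_sw^k_s\to0$ in $L^2$. Its $L^1$ norm is at most $2\bar{\mathbb P}(S_0=k)$, so the sum over $k$ tends to zero in $L^1$.

Since $\sum_k\rho^k_sq^k_s\ge\Phi_s$, we have $L_n(h)\ge\frac1n\sum_{s\le n}\Phi_s$ up to an error tending to zero in $L^1$. The error tends to zero almost surely along a subsequence. Birkhoff's theorem gives

$$\bar\ell(h)\ge R_\infty\quad\text{almost surely}.\tag{5}$$

Now let $h$ depend on $Z_{\le t}$, and work under the actual law. Condition on a value of $S_{\le t}$ of positive probability. Then $Z_{\le t}$ and $Z_{>t}$ are independent, and (5) still holds for each deterministic hypothesis. The future loss of a deterministic hypothesis depends only on $Z_{>t}$. Fubini's theorem thus extends (5) to $h$, and $R_t^*\ge R_\infty$.

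**Upper bound.** Fix $a,b$ and an admissible $\Lambda$, which depends only on the law. Replace each $c^i_\theta$ in $h^\Lambda$ by $D^i_t(\theta)$. The result is determined by $Z_{\le t}$. By (3), its future loss is at most $r(\Lambda)+\Delta_t$, where

$$\Delta_t=2a\sum_{i\le a}\sum_{\theta\in\Lambda_i}|D^i_t(\theta)-c^i_\theta|.$$

By Fubini's theorem, almost every fixed choice of the sampling variables gives an ordinary hypothesis with the same bound.

The $\Delta_t$ are uniformly bounded and tend to zero almost surely. Dominated convergence for conditional expectations along a filtration gives $\mathbb E[\Delta_t\mid Z_{\le t}]\to0$ almost surely. Hence $\limsup_t R_t^*\le r_{a,b}$, and Lemma 2(i) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $m_k$ be the level used to train at $t_k$. Call $[d_p,d_{p+1})$ *phase $p$*. A *run* consists of all trainings in one phase at one level. Within a run, the counter rule ensures

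$$\sum_{k:\ k,\,k+1\text{ both in the run}}(t_k/t_{k+1})^2\le\frac14.\tag{6}$$

In particular, successive training times in a run at least double.

**The budget.** Let $P=\lfloor\log_2\log_2T\rfloor$ and $M=N(T)-1$. At most $2P^2$ runs begin by time $T$. Each contributes at most $5/4$ to $\sum_{k=1}^M(t_k/t_{k+1})^2$. The inequality of arithmetic and geometric means gives

$$MT^{-2/M}\le\sum_{k=1}^M(t_k/t_{k+1})^2\le3P^2.$$

Thus $M\ln(M/(3P^2))\le2\ln T$. Either $M\le\ln T/\ln\ln T$, or the logarithm on the left is at least $\ln\ln T-O(\ln\ln\ln T)$. The stated bound follows in both cases.

**The level tends to infinity.** Work on the probability-one event where Lemma 2(ii) holds for all $a,b$. Fix $m\ge1$, and take $\delta_j,\varepsilon_j$ valid for all $a,b\le m+1$.

Suppose a hypothesis $h$, trained at level $m$ at time $t\in[2^j,2^{j+1})$, raises an alarm at $s$. For large $j$, (4) gives

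$$2^{-m}<L_s(h)-L_t(h)\le2\delta_j+2\varepsilon_js/t.$$

Once $2\delta_j\le2^{-m-1}$, this implies $t/s\le2^{m+2}\varepsilon_j$.

The training times in a run have distinct values of $j$. So in a late phase $p$, the total added to $B$ at level $m$ is at most $4^{m+2}\sum_{j\ge2^p}\varepsilon_j^2$. This is below $1/4$ for large $p$. Late phases therefore never drop below level $m$, and $m_k\to\infty$.

**The deployed loss.** Put $r_k=L_{t_k}(h^{(k)})$. Each pair $(a,b)$ is eventually always among the candidates. By (4) with $s=t$ and Lemma 2(i), $\limsup_k r_k\le R_\infty$.

For $t_k<s\le t_{k+1}$, the alarm rule gives $L_{s-1}(h^{(k)})\le r_k+2^{-m_k}$. The total loss on $(t_k,s]$ is therefore at most

$$(s-t_k)(r_k+2^{-m_k})+2^{-m_k}t_k+1.\tag{7}$$

Each interval $[2^j,2^{j+1})$ with $j\ge2$ lies in one phase, so it contains at most one training time of each level. Since $m_k\to\infty$, the sum of $2^{-m_k}t_k$ over this interval is $o(2^j)$. Summing (7) up to time $T$ gives

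$$TL_T(\hat h)\le TR_\infty+o(T)+N(T).$$

As $N(T)=o(T)$, the learner is universal. ∎

### A.5 Proof of Theorem 3

**A random process.** For $j\ge1$, put $\beta_j=1/(\sqrt j\ln(j+2))$. Then $\beta_j\le1$ and $\sum_j\beta_j^2<\infty$. Take the following independent variables:

- standard Gaussians $\theta$ and $\xi^j_i$, for $j\ge1$ and $i\in\mathbb Z/2^{j+1}\mathbb Z$;
- a uniform point $\phi\in\mathbb R/\mathbb Z$;
- a Haar-distributed 2-adic integer $u\in\mathbb Z_2$.

Reading the subscript of $\xi^j$ modulo $2^{j+1}$, define

$$\Psi(u)=\sum_{j\ge1}\beta_j2^{-j/2}\sum_{i=1}^{2^j}\xi^j_{u+i},\qquad V_s=\theta s+\Psi(u+s),\qquad Y_s=\operatorname{sq}(\phi+V_s).$$

For each $u$, the series has independent centered Gaussian terms with summable variances. Hence, for almost every $\xi$, it converges for almost every $u$.

Fix such a $\xi$ and an irrational $\theta$. Rotation by $(\theta,1)$ on $\mathbb R/\mathbb Z\times\mathbb Z_2$ is ergodic, because no nontrivial character equals 1 at $(\theta,1)$. The process $Y$ is a factor of this rotation. It is therefore stationary and ergodic with discrete spectrum. So $Y_0$ is $\mathcal K$-measurable and $R_\infty=0$.

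We prove that the asserted alternative holds almost surely when $(\theta,\xi)$ is also random. Fubini's theorem then supplies a fixed process.

**No hypothesis stays aligned for long.** Let $U$ be the learner's private randomness, and let $\mathcal F_t=\sigma(U,\phi,u,V_1,\dots,V_t)$. This contains everything the learner knows at time $t$.

Given $t$, let $j\ge1$ be least with $n=2^j\ge t$, and put $H(t)=\lceil4n/\beta_j\rceil$. Then $H(t)\ge t$ and

$$\ln H(t)=\ln t+(\tfrac12+o(1))\ln\ln t.\tag{8}$$

We claim that every $\mathcal F_t$-measurable sign sequence $(w_s)$, and all integers $q,J\ge1$, satisfy

$$\mathbb E\Big[\Big|\frac1J\sum_{s\le J}w_se(qV_s)\Big|^2\ \Big|\ \mathcal F_t\Big]\le\frac{H(t)}J.\tag{9}$$

To prove this, set

$$\zeta=\theta-\frac{\sqrt n}{\beta_j}\sum_{i=n+1}^{2n}\xi^j_{u+i},\qquad\kappa^2=\operatorname{Var}\zeta=1+\frac{n^2}{\beta_j^2}.$$

The pair $(\zeta,V)$ is jointly Gaussian and independent of $(U,\phi,u)$. We have $\operatorname{Cov}(V_s,\zeta)=s-\lambda_s$, where $\lambda_s\in[0,n]$ is the size of the overlap of $\{s+1,\dots,s+n\}$ and $\{n+1,\dots,2n\}$ modulo $2n$. For $s\le n$, this overlap is exactly $s$.

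Put $V'_s=V_s-(s-\lambda_s)\zeta/\kappa^2$ and $\mathcal G=\sigma(U,\phi,u,V')$. Then $\zeta$ is independent of $\mathcal G$. Also $\mathcal F_t\subseteq\mathcal G$, since $V'_s=V_s$ for $s\le n$. The Gaussian characteristic function gives

$$\big|\mathbb E[e(q(V_s-V_{s'}))\mid\mathcal G]\big|\le\exp\Big(-\frac{2\pi^2(|s-s'|-n)_+^2}{\kappa^2}\Big).$$

For each $s$, the sum of the right side over $s'$ is at most $2n+1+\kappa/\sqrt{2\pi}\le H(t)$. Expanding the square proves (9).

**Beating chance requires alignment.** Call a sign sequence $w$ *$K$-aligned at $J$* if

$$\max_{1\le q\le K}\Big|\frac1J\sum_{s\le J}w_se(qV_s)\Big|>\frac1K.$$

Let $\hat Y$ be the deployed predictions. Let $E_K$ be the event that $\hat Y$ is $K$-aligned at all large $J$.

If $\bar\ell(\hat h)<1/2$, then $\gamma=\liminf_J\frac1J\sum_{s\le J}\hat Y_sY_s>0$. Choose a Fourier partial sum $Q$ of $\operatorname{sq}$ with $\|\operatorname{sq}-Q\|_1<\gamma/2$. Birkhoff's theorem, applied given $(\theta,\xi)$ to all the countably many partial sums, shows that almost surely

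$$\frac1J\sum_{s\le J}|Y_s-Q(\phi+V_s)|\to\|\operatorname{sq}-Q\|_1.$$

So $\frac1J\sum_{s\le J}\hat Y_sQ(\phi+V_s)>\gamma/2$ for all large $J$. The polynomial $Q$ has no constant term, and its negative frequencies give conjugate sums. Hence $E_K$ holds for some $K$. It remains to prove the lower bound on $N(T)$ on each $E_K$.

**Counting retrainings.** Fix $K$. When $t_k<\infty$, let $w^k$ be the predictions that would be made if retraining stopped after $t_k$. Apply (9) on each event $\{t_k=t\}$. Markov's inequality and a union bound give

$$\mathbb P\big(t_k<\infty,\ w^k\text{ is }K\text{-aligned at }2^gH(t_k)\big)\le K^32^{-g}.\tag{10}$$

By Borel–Cantelli, almost surely no $w^k$ is aligned at all large times. Thus every $t_k$ is finite on $E_K$.

Let $G_k$ be the least integer $g\ge0$ for which $w^k$ is not aligned at $2^gH(t_k)$. Put $G_k=0$ if $t_k=\infty$. By (10), $\sup_k\mathbb EG_k^2<\infty$. The triangle inequality in $L^2$ and Markov's inequality then give

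$$\mathbb P\Big(\sum_{k\le2^r}G_k>2^rr^{3/4}\Big)=O(r^{-3/2}).$$

By Borel–Cantelli and monotonicity, $\sum_{k\le N}G_k=O(N(\ln N)^{3/4})$ almost surely.

On $E_K$ we have $t_{k+1}<2^{G_k}H(t_k)$ for all large $k$, because $\hat Y$ agrees with $w^k$ up to $t_{k+1}$. Take logarithms, use (8), and sum up to $N=N(T)$:

$$\ln T<\ln t_{N+1}\le O(1)+N\Big((\tfrac12+o(1))\ln\ln T+O\big((\ln N)^{3/4}\big)\Big).$$

If $N\le\ln T$, this gives $N\ge(2-o(1))\ln T/\ln\ln T$. If $N>\ln T$, the same bound is immediate. ∎

### A.6 Proof of Theorem 4

**(a)** For each $(a,b)$, consider the strategy that starts with $g_1$ and deploys $h^{a,b,t_k}$ at each $t_k\ge4$. Let $u_j$ be the first calendar time that is at least $2^j$. Then $u_j/2^j\to1$.

For large $j$, the strategy uses the single hypothesis $h^{a,b,u_j}$ on $(u_j,u_{j+1}]$. By (4), its loss on $(u_j,s]$ is at most $(s-u_j)r_{a,b}+o(2^j)$, uniformly for $s\le u_{j+1}$. Its future loss is therefore at most $r_{a,b}$.

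Combine these strategies by exponential weights. Put $\Delta_k=t_k-t_{k-1}$ and $\eta_k=(\sum_{i\le k}\Delta_i^2)^{-1/2}$. Let $C_k^{a,b}$ be the total loss of strategy $(a,b)$ up to $t_k$. On $(t_{k-1},t_k]$, give it weight proportional to $2^{-a-b}\exp(-\eta_kC^{a,b}_{k-1})$.

By Jensen's inequality, the potential

$$\Pi_k(\eta)=-\eta^{-1}\ln\sum_{a,b}2^{-a-b}\exp(-\eta C^{a,b}_k)$$

is nonincreasing in $\eta$. By Hoeffding's lemma, the loss in batch $k$ is at most $\Pi_k(\eta_k)-\Pi_{k-1}(\eta_k)+\eta_k\Delta_k^2/8$. Since $\eta_k$ decreases and $\sum_{i\le k}\eta_i\Delta_i^2\le2/\eta_k$, the total loss up to $t_k$ is at most

$$C_k^{a,b}+\big((a+b)\ln2+\tfrac14\big)/\eta_k.$$

Here $1/\eta_k\le(t_k\max_{i\le k}\Delta_i)^{1/2}=o(t_k)$. An unfinished batch also contributes $o(t_k)$. Lemma 2(i) now gives universality.

**(b)** Suppose a learner has $\bar\ell(\hat h)\le R_\infty$ almost surely on all stationary ergodic binary processes. Choose $\gamma\in(0,\frac18]$ such that $t_{k+1}\ge(1+8\gamma)t_k$ infinitely often.

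*The learner must follow faint patterns.* Fix $w\in\{-1,1\}^n$ and $0\le r<n$. Let $Q_{w,r}$ be the law of the concatenation $\sigma_1w,\sigma_2w,\dots$ with its first $r$ symbols deleted, where the $\sigma_i$ are IID signs of mean $\gamma$. Let $p$ be the sequence obtained when all signs are $+1$.

The average of $Q_{w,r}$ over $r$ is stationary and ergodic. Under $Q_{w,r}$, the fixed hypothesis $p$ has future loss $(1-\gamma)/2$. Thus (5) gives $R_\infty\le(1-\gamma)/2$. The learner's predictions must then satisfy $\liminf_T\frac1T\sum_{s\le T}\hat Y_sY_s\ge\gamma$ almost surely.

For all but $nN(T)=o(T)$ times $s\le T$, the last retraining precedes the block containing $s$. At those times $\mathbb E\hat Y_sY_s=\gamma\,\mathbb E\hat Y_sp_s$. Fatou's lemma therefore gives

$$\frac1T\sum_{s\le T}\mathbf 1\{\hat Y_s\ne p_s\}\to0\quad\text{in }Q_{w,r}\text{-probability}.\tag{11}$$

*A pattern can reverse between retrainings.* Let $P$ be any stationary law that is invariant under a global sign change. Given $n_0$ and $\epsilon>0$, we construct another such law $P'$ and a time $T>n_0$ such that:

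- the laws of the first $n_0$ symbols under $P$ and $P'$ are within $\epsilon$ in total variation;
- $P'(L_T(\hat h)\ge\frac12+\gamma)\ge\gamma/4$.

Fix $n\ge n_0/\epsilon$, and draw $w$ from the $n$-symbol marginal of $P$. Take a large $t=t_k$ with $t_{k+1}\ge(1+8\gamma)t$. Put $T=\lfloor(1+8\gamma)t\rfloor$ and $q=\lceil(1+\gamma)t/n\rceil$.

Concatenate blocks $\sigma_iw$, with the signs arranged in independent cycles of length $2q$. In each cycle, the first $q$ signs are IID of mean $\gamma$ and the last $q$ equal $-1$. Delete the first $v$ symbols, where $v$ is uniform on $\{0,\dots,2qn-1\}$.

The resulting law $P'$ is stationary and sign-invariant. With probability at least $1-n_0/n$, its first $n_0$ symbols lie in one block, and then they have the same law as under $P$. This proves the first property.

For large $t$, the event $v\le\gamma t$ has probability at least $\gamma/3$. Condition on such a $v$ and on $w$. The first $t$ symbols then have law $Q_{w,r}$, with $r=v\bmod n$. Predictions up to $T$ use only these symbols. So (11) applies, uniformly over the finitely many pairs $(w,r)$.

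By the law of large numbers, the first $qn-v$ positions contribute at most $2\gamma t+o(t)$ to $\sum_{s\le T}p_sY_s$, in probability. At least $7\gamma t-n-1$ positions remain. Each contributes $-1$, because $T+v\le2qn$. With conditional probability tending to one, therefore,

$$\sum_{s\le T}\hat Y_sY_s\le-4\gamma t\le-2\gamma T.$$

This proves the second property.

*Passing to a limit.* Start from fair coin flips and iterate the construction. We obtain laws $P_i$ and increasing times $T_i$, for $i\ge1$, with $P_i(L_{T_i}(\hat h)\ge\frac12+\gamma)\ge\gamma/4$. Choose $P_{i+1}$ within $\gamma2^{-i-3}$ of $P_i$ on the first $T_i$ symbols.

The finite-dimensional marginals converge to a stationary law. Under this law, each event $\{L_{T_i}(\hat h)\ge\frac12+\gamma\}$ has probability at least $\gamma/8$. By the reverse Fatou lemma, $\bar\ell(\hat h)\ge\frac12+\gamma$ with positive probability. The same then holds under some ergodic component. Every stationary ergodic binary process has $R_\infty\le\frac12$, which is a contradiction. ∎
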